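# Near-Optimal Quantum Best-Action Identification for Stochastic Minimax Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many quantum queries are needed to identify the best root action of a minimax tree with noisy leaves. Classically, $\tilde O(H)$ samples suffice, where $H$ sums the inverse squared effective gaps of the leaves. At depth one, $\tilde O(\sqrt H)$ quantum queries suffice. In deeper trees, adaptive pruning and coherent search obstruct each other. We propose QFS, a quantum fast–slow search that combines them. At depth $D$, without knowing any gap, it uses $\sqrt H\cdot 2^{O(\sqrt{\log H\,\log(2D\log H)})}$ queries at constant confidence. We also prove an $\Omega(\sqrt H)$ lower bound for every tree and every gap profile. The complexity is therefore $H^{1/2+o(1)}$ on all trees of subpolynomial depth, including all trees of balanced depth. The same argument evaluates an unknown binary game tree with $T$ positions in $O(D^3\sqrt T\log 2D)$ queries, improving the $T^{1/2+o(1)}$ query bound of Ambainis and Kokainis.

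## 1 Introduction

A quantum computer can accelerate Monte Carlo Tree Search (MCTS) in two ways. It can estimate one leaf to precision $\Delta$ with $O(1/\Delta)$ queries. It can also evaluate a known game tree with $n$ exact leaves in $\tilde O(\sqrt n)$ queries. Classical search saves work in a third way, by abandoning a subtree once a coarse estimate shows that it cannot affect the decision. Can all three savings be had at once?

The last two are in conflict. Quantum tree evaluation weights each subtree by its size. After pruning, those sizes depend on the unknown values, and even listing the surviving leaves is too expensive. Estimating the sizes recursively loses a factor at every level, which can erase the speedup.

We resolve this with the central idea of the 2FFS algorithm of Chen and Chen [1]. At each node, 2FFS races a local certificate against recursion into the children. It certifies the upper and lower sides separately, and its overhead is polynomial in the depth. We construct a smooth version of this race that can run in superposition. Our problem has no second oracle, so we supply one: the same search at a coarser scale serves as the cheap, biased evaluator.

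**Contributions.** We determine the gap-dependent quantum query complexity of best-action identification (BAI) in minimax trees of subpolynomial depth, up to a factor $H^{o(1)}$ (Theorems 3.3 and 3.4). The overhead drops to a polynomial in the depth and logarithms in two further settings: gaps measured at the leaves, and deterministic trees of unknown shape (Theorems 3.5 and 3.6). All bounds count queries.

**Related works.** The classical model and its gap-dependent bounds come from [2, 3, 4]. Wang et al. [5] proved $\tilde\Theta(\sqrt H)$ for flat bandits, a case they describe as MCTS without tree expansion. We use their oracle. Hu, Hu and Zhou [6] formulated fixed-confidence quantum MCTS and combined quantum mean estimation with elimination. Estimating leaves one at a time, however, pays at least once per leaf. Quantum minimax evaluation [7] with amplitude estimation [8] avoids that cost, but it treats every leaf at the finest precision. Section 4 shows that our bound can be nearly quadratically smaller than both approaches simultaneously. Appendix A credits the techniques we use.

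## 2 Problem Setup and Preliminaries

This section defines the model, the effective gaps, and a seminorm that measures how hard a function of the means is to estimate. It then introduces the smooth race.

### 2.1 Minimax tree with coherent oracles

**Stochastic minimax tree.** Let $\mathcal T$ be a known tree with root $r$, depth $D$, and a set $\mathcal L$ of $n$ leaves. Each internal node $v$ is Max or Min and has at least two children, forming the set $\mathrm{Ch}(v)$. The root is Max. Thus $D<n$, and $D\le\log_2 n$ if all leaves have the same depth. We write $w\preceq v$ if $w$ lies in the subtree of $v$.

For $x\in[0,1]^{\mathcal L}$, let $V_v(x)$ be the minimax value of $v$ with leaf values $x$. The unknown means are $\mu$, and $V^*(v)=V_v(\mu)$. For $S\subseteq\mathrm{Ch}(r)$, put $V^*(S)=\max_{a\in S}V^*(a)$. The root gap $\Delta_*$ is the difference between the two largest action values.

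**Definition 2.1 (Coherent oracle [5]).** Each leaf has a unitary $O_\ell$ on a fixed finite-dimensional space, with
$$O_\ell|0\rangle=\sqrt{\mu_\ell}\,|1\rangle|\xi_\ell\rangle+\sqrt{1-\mu_\ell}\,|0\rangle|\zeta_\ell\rangle$$
for arbitrary unit vectors $\xi_\ell,\zeta_\ell$. A query applies $O=\sum_\ell|\ell\rangle\langle\ell|\otimes O_\ell$ or its inverse, possibly controlled.

An algorithm is $(\varepsilon,\delta)$-PAC if, for every oracle, it returns an action with $V^*(a)<V^*(r)-\varepsilon$ with probability at most $\delta$. Its cost $C$ is its number of queries, with $C=\infty$ if it never stops. We assume $\varepsilon\in[0,1]$, $\delta\le1/2$, and $\Delta:=\max\{\varepsilon,\Delta_*\}>0$.

### 2.2 Effective gaps, query seminorm, and recursive margins

**Definition 2.2 (Effective gap).** Set
$$\Delta_\ell=\max\Big\{\Delta,\ \max_{v\succeq\ell}|V^*(v)-V^*(r)|\Big\},\qquad H=\sum_{\ell\in\mathcal L}\Delta_\ell^{-2}.$$

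The gaps in [1, 2] use differences between consecutive ancestors and are at most $2\Delta_\ell$. Our upper bounds therefore hold for those gaps too. A leaf reached by optimal play has $\Delta_\ell=\Delta$, so $H\ge\max\{n,\Delta^{-2}\}$.

**Query seminorm.** Let $X\subset[0,1]^I$ be a finite set of mean vectors. The index set is $I=\mathcal L$ except in Theorem 3.6. We work with real matrices on $X\times X$. For a function $g$ on $X$, write $g$ for $g(x)$ and $g'$ for $g(y)$. **All products of these matrices are entrywise.**

**Definition 2.3.** Let $\|M\|$ be the infimum of $ab$ over factorizations by real vectors
$$M(x,y)=\sum_{i\in I}(x_i-y_i)\langle p_{x,i},q_{y,i}\rangle,\qquad \sum_i|p_{x,i}|^2\le a^2,\quad\sum_i|q_{y,i}|^2\le b^2 .$$
Put $\mathrm{Lip}(g)=\|g-g'\|$. A matrix $K$ is *$c$-factorable* if $K(x,y)=\langle a_x,b_y\rangle$ with $|a_x||b_y|\le c$ for all $x,y$.

Since $X$ is finite, vectors in any Hilbert space can be replaced by finite-dimensional ones.

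**Lemma 2.4 (Composition).** The seminorm $\|\cdot\|$ is invariant under transposition. If $K$ is $c$-factorable, then $\|KM\|\le c\|M\|$. For functions $\alpha_j,\beta_j$ on $X$,
$$\Big\|\sum_j\alpha_j\beta_j'M_j\Big\|\le\max_x|\alpha(x)|_2\cdot\max_y|\beta(y)|_2\cdot\max_j\|M_j\|.\tag{1}$$

**Lemma 2.5 (Estimation).** Let $\mathrm{Lip}(g)\le A$, $0<B\le A$, and $N=\lceil10^6A/B\rceil$. There is a procedure $\mathrm{Estimate}(g,B)$ using $O((A/B)\log(2/\delta'))$ queries with the following property. If $x\in X$ satisfies $|g(x)|\le B$ and $N\sqrt{|x-\mu|_\infty}\le10^{-4}$, then the output is within $B/8$ of $g(x)$ with probability at least $1-\delta'$.

A function with small $\mathrm{Lip}$ thus behaves like the mean of a single quantum arm. We will compile the whole tree into one such function, of magnitude about $H^{-1/2}$.

**Recursive margins.** Give each node a *local margin* $\gamma_v:X\to[0,\infty)$, positive at the leaves. It represents the inverse cost of certifying $v$ locally. Set $\sigma_\ell=\gamma_\ell$ at leaves. At internal nodes, set
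$$\nu_v^{-2}=\sum_{u\in\mathrm{Ch}(v)}\sigma_u^{-2},\qquad\sigma_v^2=\gamma_v^2+\nu_v^2.\tag{2}$$
Then $\sigma_v^{-2}\le\min\{\gamma_v^{-2},\sum_u\sigma_u^{-2}\}$. This is the local-versus-recursive minimum of [1], applied to squared costs. Equation (2) smooths it: $\sigma_v^2$ is the effective resistance of the subtree when each node $w$ has resistance $\gamma_w^2$ and the leaves are grounded.

A *frontier* below $v$ is a set meeting every path from $v$ to a leaf exactly once. For any such frontier $\mathcal F$, induction gives
$$\sigma_v^{-2}\le\sum_{w\in\mathcal F}\gamma_w^{-2},\qquad\sigma_v^2\le(D+1)\max_w\gamma_w^2.\tag{3}$$

**Definition 2.6 (Tests and admissible margins).** A *test* of $U:X\to[0,1]$ is a matrix $K=(f-g')_+$, where $0\le f\le U\le g\le1$. A margin $\gamma$ is *$P$-admissible* for $U$ if $\mathrm{Lip}(\gamma)\le P$ and $\|\gamma K\|,\|\gamma'K\|\le P$ for every test $K$ of $U$.

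Every test is 1-factorable, because $K=\int_0^1\mathbf 1[t<f]\,\mathbf 1[t>g']\,dt$. When margins are added, their admissibility constants add. Let $\varphi_{[a,b]}$ be the ramp that is 0 below $a$, is 1 above $b$, and is linear in between.

**Lemma 2.7 (Slow and fast margins).**

(i) Suppose $x_\ell\in a+\eta\mathbb Z$ for all $x\in X$, and $h/\eta$ is a positive integer. Then the constant $h$ is $(1+\ln(h/\eta))$-admissible for $\varphi_{[a,a+h]}(x_\ell)$.

(ii) Let $z^\pm\ge0$ have $\mathrm{Lip}(z^\pm)\le1$. Suppose $z^+$ vanishes where $U<1$, and $z^-$ vanishes where $U>0$. Then $z^++z^-$ is 2-admissible for $U$.

The three lemmas are proved in Appendix B.1.

## 3 QFS Tree Search: Quantum Fast–Slow Tree Search

The basic routine $\mathrm{Compare}(S,\theta,\rho)$ compares $V^*(S)$ with a threshold $\theta$ at precision $\rho$. It works on the tree whose root keeps only the actions in $S$. The set $X$ consists of all mean vectors on a fine grid $\theta+\eta\mathbb Z$. Appendix B.2 fixes $\eta$ and an integer $\Lambda=O((D\log(n/\rho))^{3/2})$.

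Fix an integer $k\ge1$. The scales are $\rho_j=\rho\Lambda^{kj}$ for $0\le j\le J$, where $J$ is the last index with $\rho_J\le1$. Each scale has a window on either side of $\theta$:
$$U^+_{j,v}=\varphi_{[\theta+\rho_j,\,\theta+2\rho_j]}(V_v),\qquad U^-_{j,v}=\varphi_{[\theta-2\rho_j,\,\theta-\rho_j]}(V_v).$$
Start from $Z^\pm_{J+1,v}=0$. For $j=J,\dots,0$, define
$$\gamma_{j,v}=\frac{Z^+_{j+1,v}+Z^-_{j+1,v}}{\Lambda}+\rho_j\mathbf 1[v\in\mathcal L].\tag{4}$$
Obtain $\sigma_{j,v}$ from (2), and set
$$Z^+_{j,v}=\sigma_{j,v}U^+_{j,v},\qquad Z^-_{j,v}=\sigma_{j,v}(1-U^-_{j,v}).$$

The first term of (4) is the fast route. It is positive when the next coarser scale already places $v$ above or below both current windows. The second term is the slow route, which estimates a leaf directly. Only the two root functions $\sigma=\sigma_{0,r}$ and $Z=Z^+_{0,r}-Z^-_{0,r}$ are ever estimated, so no pruned tree is stored.

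**Algorithm 1: QFS**

```
Input: accuracy ε, confidence δ, integer k ≥ 1
θ ← 1/2;  λ ← 1/2;  b ← ⌈log₂|Ch(r)|⌉
loop                                     ▷ invariant: |V*(r) − θ| ≤ λ
    ρ ← λ/(6b);  S ← Ch(r);  t ← θ − λ
    while |S| > 1                        ▷ invariant: V*(S) ≥ t
        split S as evenly as possible into S₁, S₂
        if Compare(S₁, t − 3ρ, ρ) = High:  S ← S₁;  t ← t − 6ρ
        else:  S ← S₂
    a ← the element of S
    if 3λ ≤ ε or Compare(Ch(r)∖{a}, θ − 2λ, ρ) = Low:  return a
    if Compare(Ch(r), θ, ρ) = High:  θ ← θ + λ/4
    else:  θ ← θ − λ/4
    λ ← 3λ/4

procedure Compare(S, θ, ρ)
    B ← 2√(D+1)
    while Estimate(σ, B) < 3B/8
        B ← B/2
        if B < ρ/√n:  return Low
    return High if Estimate(Z, B) > 0, otherwise Low
```

The $i$-th call to Estimate uses $A=2\Lambda$ and $\delta'=\delta/(2i^2)$.

### 3.1 Theoretical results

We give correctness first, then the lemma that controls the depth, and finally the two cost bounds.

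**Theorem 3.1 (PAC correctness).** For every $k\ge1$, with probability at least $1-\delta$, QFS stops and returns an $\varepsilon$-optimal action.

**Lemma 3.2 (The race has polynomial overhead).** Let functions $U_v:X\to[0,1]$ obey the minimax recursion on a tree of depth at most $D$. Let each $\gamma_v$ be $P$-admissible for $U_v$. Suppose all values of all $\sigma_v$ lie in $[\sigma_{\min},\sigma_{\max}]$, and put $s=\sqrt{1+\ln(\sigma_{\max}/\sigma_{\min})}$. Then, for every $v$,
$$\mathrm{Lip}(\sigma_v),\quad\mathrm{Lip}(\sigma_vU_v),\quad\mathrm{Lip}(\sigma_v(1-U_v))\ \le\ 6s(D+1)^{3/2}P.$$

*Proof.* **The margins.** Fix $v$. Define a unit flow below $v$ by $i_v=1$ and $i_u=i_w\nu_w^2/\sigma_u^2$ for $u\in\mathrm{Ch}(w)$. Each level carries total flow at most 1, so $\sum_wi_w^2\le D+1$. From (2),
$$\nu_w^2=\sum_u\frac{\nu_w^4}{\sigma_u^4}\,\sigma_u^2,\qquad\nu_w^2-\nu_w'^2=\sum_u\frac{\nu_w^2}{\sigma_u^2}\frac{\nu_w'^2}{\sigma_u'^2}\,(\sigma_u^2-\sigma_u'^2).$$
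Unrolling these identities gives
$$\sigma_v^2=\sum_{w\preceq v}i_w^2\gamma_w^2,\qquad\sigma_v^2-\sigma_v'^2=\sum_{w\preceq v}i_wi_w'(\gamma_w+\gamma_w')(\gamma_w-\gamma_w').$$
The second sum equals $\sigma_vM_1+\sigma_v'M_2$, where
$$M_1=\sum_w\frac{i_w\gamma_w}{\sigma_v}\,i_w'\,(\gamma_w-\gamma_w'),\qquad M_2=\sum_wi_w\,\frac{i_w'\gamma_w'}{\sigma_v'}\,(\gamma_w-\gamma_w').$$
By (1), both have seminorm at most $\sqrt{D+1}\,P$.

Next, with $t_0=1/\sigma_{\max}$,
$$\frac{\sigma_v}{\sigma_v+\sigma_v'}=\int_0^\infty\sigma_v\sqrt{t+t_0}\,e^{-t\sigma_v}\cdot\frac{e^{-t\sigma_v'}}{\sqrt{t+t_0}}\,dt.$$
The first factor has squared $L^2$ norm $1/4+\sigma_vt_0/2\le3/4$. Splitting at $t=1/\sigma_{\min}$ bounds that of the second by $\ln(1+\sigma_{\max}/\sigma_{\min})+e^{-2}/2$. The product is at most $s^2$, so this matrix and its transpose are $s$-factorable. Dividing by $\sigma_v+\sigma_v'$ yields
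$$\mathrm{Lip}(\sigma_v)\le E:=2s\sqrt{D+1}\,P.$$

**The two sides.** Let $Q_v$ be the supremum of $\|\sigma_vK\|$ and $\|\sigma_v'K\|$ over tests $K$ of $U_v$. At a leaf, $Q_v\le P$.

Let $v$ be Max and $K=(f-g')_+$. Let $\alpha_u(x)$ indicate that $u$ is the first child maximizing $U_u(x)$. Then $K_u=(\alpha_uf-g')_+$ is a test of $U_u$, and $K=\sum_u\alpha_uK_u$. Hence
$$\nu_v'K=\sum_u\alpha_u\,\frac{\nu_v'}{\sigma_u'}\,(\sigma_u'K_u).$$
Both coefficient vectors have norm exactly 1, so (1) gives $\|\nu_v'K\|\le\max_uQ_u$. Now use
$$\sigma_v'K=\frac{\gamma_v'}{\sigma_v'}\,\gamma_v'K+\frac{\nu_v'}{\sigma_v'}\,\nu_v'K,\qquad\sigma_vK=\sigma_v'K+(\sigma_v-\sigma_v')K.$$
The two ratios are at most 1, and $K$ is 1-factorable. Therefore
$$Q_v\le\max_uQ_u+P+E.\tag{5}$$

If $v$ is Min, let $\beta_u$ indicate the first minimizing child. Put $g_u=\beta_ug+1-\beta_u$ and $K_u=(f-g_u')_+$, which is a test of $U_u$. Then $\nu_vK=\sum_u(\nu_v/\sigma_u)\beta_u'(\sigma_uK_u)$. Exchanging primed and unprimed margins in the argument above gives (5) again. Thus $Q_v\le(D+1)P+DE$ at every node.

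**The certificates.** Take the test $K=(U_v-U_v')_+$. Then $\sigma_v(U_v-U_v')=\sigma_vK-(\sigma_v'K)^{\top}$ has seminorm at most $2Q_v$. Moreover,
$$\sigma_vU_v-\sigma_v'U_v'=\sigma_v(U_v-U_v')+U_v'(\sigma_v-\sigma_v'),$$
and the same identity holds for $1-U_v$. Both functions therefore have $\mathrm{Lip}$ at most $2Q_v+E\le6s(D+1)^{3/2}P$. ∎

**Theorem 3.3 (General-depth upper bound).** Put $L=\log_2(2n/\Delta)$ and $G=\sqrt{n/(\Delta^2H)}$, so that $G\le\min\{\sqrt n,1/\Delta\}$. There is an absolute constant $c$ such that, for every $k\ge1$, with probability at least $1-\delta$, QFS is correct and
$$C\le(cDL)^{3k/2}\,L^3\,G^{1/k}\,\sqrt H\,\log(L/\delta).\tag{6}$$
The choice $k=\big\lceil\sqrt{\log_2n/\log_2(2D\log_2n)}\,\big\rceil$ depends only on the tree and gives
$$C\le\sqrt H\cdot2^{O\left(\sqrt{\log H\,\log(2D\log H)}\right)}\log(1/\delta).\tag{7}$$
This is $H^{1/2+o(1)}\log(1/\delta)$ whenever $D=H^{o(1)}$.

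*Proof sketch.* Lemma 3.2 loses one factor $\Lambda$ per scale, regardless of how many levels of the tree use the fast route. Consecutive scales differ by $\Lambda^k$. A leaf pruned at scale $\rho_j$ is therefore charged $\rho_j^{-1}(\rho_j/\rho)^{1/k}$. By (3), these charges add in squares, and Hölder's inequality gives (6). The full proof is in Appendices B.4 and B.5.

**Theorem 3.4 (Lower bound for every gap profile).** Let $\varepsilon,\delta\le1/10$. Fix any tree and any means $\mu$, with gaps $(\Delta_\ell)$ and complexity $H$. For every $(\varepsilon,\delta)$-PAC quantum algorithm, there is an instance on the same tree in which each leaf $\ell$ has effective gap at least $\Delta_\ell/4$, and on which
$$\mathbb P\big(C>\sqrt H/200\big)\ge1/2.$$

### 3.2 Guarantees with polynomial overhead

When one application of Lemma 3.2 suffices, the subpolynomial factor disappears.

**Leaf gaps.** Let $H_{\rm leaf}=\sum_\ell\max\{\Delta,|\mu_\ell-V^*(r)|\}^{-2}$. This is at least $H$, with equality at depth one.

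**Theorem 3.5.** With probability at least $1-\delta$, a one-scale variant of QFS is correct and uses $O\big(D^{3/2}L^{11/2}\sqrt{H_{\rm leaf}}\log(L/\delta)\big)$ queries.

The hard instances of Theorem 3.4 have $H_{\rm leaf}\le16H$, so this rate is optimal up to $\mathrm{poly}(D,L)$ at constant confidence.

**Unknown trees.** In the local exploration model of [9], only the root is given. Black boxes return the children of a position, its player, and its Boolean value if it is terminal. Ambainis and Kokainis evaluate such a tree with $T$ positions and depth $T^{o(1)}$ in $T^{1/2+o(1)}$ queries.

**Theorem 3.6.** In this model, a binary game tree of depth at most $D$ can be evaluated with probability at least $1-\delta$ in $O(D^3\sqrt T\log(2D/\delta))$ queries, without knowledge of $T$.

At polylogarithmic depth this is $\tilde O(\sqrt T)$, which matches the lower bound for known trees [11] up to logarithms.

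## 4 Comparison of Rates

Take a complete binary tree with $n\ge16$ leaves, and let $\varepsilon=0$. Choose one leaf under each root action, with means $1/2+n^{-1/2}$ and $1/2$. Give every subtree hanging off their two paths the value 0 below a Max node and 1 below a Min node. These two leaves have gap $n^{-1/2}$ and all others have gap at least $1/4$, so $H=\Theta(n)$.

| Method | Cost at balanced depth | In the example |
|---|---|---|
| Classical BAI-MCTS [2] | $\tilde O(H)$ | $\tilde O(n)$ |
| Elimination with leaf-by-leaf quantum estimation | $\tilde O(\sum_\ell1/\Delta_\ell)$ | $\tilde O(n)$ |
| Quantum tree evaluation at uniform precision [7, 8] | $\tilde O(\sqrt n/\Delta)$ | $\tilde O(n)$ |
| **QFS** | $H^{1/2+o(1)}$ | $n^{1/2+o(1)}$ |

On every instance, $\sqrt H\le\min\{\sum_\ell1/\Delta_\ell,\ \sqrt n/\Delta\}$. In this example, neither of the other quantum rates improves on the classical one.

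## 5 Conclusion

Pruning by gaps is compatible with both quantum speedups for tree search. The reason is that a smooth race between local and recursive certificates pays only an additive price per level. This fixes the optimal exponent of $H$ at $1/2$ on trees of subpolynomial depth.

**Follow-up work.** We do not know whether the overhead in (7) can be reduced to $\mathrm{poly}(D,L)$, or whether its dependence on $D$ can be removed. A gate-efficient implementation is also open.

## Appendix A: Further Related Works and Limitations

**Adversary methods.** Definition 2.3 is an instance of the relative $\gamma_2$ norm [12, 13]. The algorithm behind Lemma 2.5 is the catalyst construction of Belovs and Yolcu [14]. Lossless square-root composition for known formulas is standard [10, 11]. Theorem 3.4 uses a weighted form of the Barnum–Saks argument [11].

**Electrical networks.** Effective resistance has been used for quantum search and tree-size estimation [9, 17, 18]. The difference identity in Lemma 3.2 is a case of Tellegen's theorem from circuit theory. The new steps are its use to realize the race of [1] with input-dependent weights, the additive recursion (5), and the construction (4).

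**Other quantum tree algorithms.** Raat et al. [15] estimate the values of trees with chance nodes. Verclytte and Jakubik [16] obtain polynomial overhead for AND/OR optimization when the branching does not depend on the scores. In our problem, the part of the tree that matters depends on the unknown means.

**Limitations.**

- We bound queries only. The result of [9] also bounds time, and Theorem 3.6 does not improve that part of it.
- Our queries address leaves in superposition, as in [5]. A model that addresses one leaf at a time is weaker. The elimination row of our table gives the cost of the leaf-by-leaf approach. It is not quoted from [6], whose exact theorem statements we have not checked.
- Theorem 3.4 is a worst-case bound over a gap profile. It does not assert optimality on each individual instance.
- The speedup is measured against $H$. On some deep trees, classical randomized pruning already beats $H$ [19].

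## Appendix B: Missing Proofs and Further Technical Details

### B.1 Proofs for Preliminaries

**Proof of Lemma 2.4.** Rescale each factorization so that $a=b$. Direct sums then give the triangle inequality. Replacing $(p,q)$ by $(-q,p)$ gives transposition. Tensoring with $a_x$ and $b_y$ gives the product rule. For (1), use $\bigoplus_j\alpha_j(x)p^j_{x,i}$ and $\bigoplus_j\beta_j(y)q^j_{y,i}$. ∎

**Proof of Lemma 2.5.** Let $\Pi$ project onto reward 1. Two queries implement $R=\bigoplus_\ell O_\ell^\dagger(2\Pi-\mathrm{Id})O_\ell$. It is a Hermitian unitary whose blocks satisfy $\langle0|R_\ell|0\rangle=2\mu_\ell-1$. We first treat all block-diagonal Hermitian unitaries whose mean vectors lie exactly in $X$.

*The target.* Put $\alpha=\pi/4+g/(2B)$ and $\omega_x=(\cos\alpha(x),\sin\alpha(x))$. Then
$$M(x,y):=1-\langle\omega_x,\omega_y\rangle=(\alpha-\alpha')\int_0^1\sin(t\alpha-t\alpha')\,dt.$$
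The integral is 1-factorable, so $\|M\|\le A/(2B)$. Choose a factorization with $a^2,b^2\le A/B$. Set $p_x=2^{-1/2}\sum_\ell|\ell,0\rangle\otimes p_{x,\ell}$, and define $q_x$ likewise. Let $R$ act as the identity on the added registers. If $R,R'$ have means $x,y$, then $M(x,y)=\langle p_x,(R-R')q_y\rangle$.

*The catalyst.* Split $p_x,q_x$ into their $\pm1$ eigencomponents under $R$, and $p_y,q_y$ under $R'$. This gives $M=2\langle p_x^+,q_y^-\rangle-2\langle p_x^-,q_y^+\rangle$. Since $M$ is real and symmetric, averaging with the conjugate transpose gives
$$M=\langle p_x^+,q_y^-\rangle-\langle p_x^-,q_y^+\rangle+\langle q_x^-,p_y^+\rangle-\langle q_x^+,p_y^-\rangle.$$
Define $v_R=2^{-1/2}\big((p_x^++q_x^-)\oplus(q_x^+-p_x^-)\big)$, with $R$ acting on both summands. Expanding shows that
$$\langle v_R,v_{R'}\rangle-\langle Rv_R,R'v_{R'}\rangle=M(x,y),\qquad|v_R|^2\le A/(2B).$$
Let $e=(1,0)$. The families $e\oplus Rv_R$ and $\omega_x\oplus v_R$ have the same inner products and lie in one finite-dimensional space. So a single unitary $W$, independent of $R$, maps the first family to the second.

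*The circuit.* Start in $N^{-1/2}\sum_{i=1}^N|i\rangle e\oplus0$. At step $i$, apply $R$ to the last summand. Then apply $W$ to the $i$-th copy of $\mathbb C^2$ together with that summand. Had the last summand started as $v_R/\sqrt N$, each step would restore it and turn one copy of $e$ into $\omega_x$. By unitarity, the actual final state is within $2|v_R|/\sqrt N<0.0015$ of $N^{-1/2}\sum_i|i\rangle\omega_x\oplus0$. In that ideal state, the second coordinate of $\mathbb C^2$ is observed with probability $(1+\sin(g(x)/B))/2$.

*Rounding.* For the true oracle, write $|0\rangle=\sin\phi\,e_++\cos\phi\,e_-$, where $e_\pm$ are unit eigenvectors of $R_\ell$ and $\sin^2\phi=\mu_\ell$. Let $\sin^2\tilde\phi=x_\ell$, with both angles in $[0,\pi/2]$. Conjugating $R_\ell$ by a rotation in this plane changes its mean to $x_\ell$. It moves $R_\ell$ in operator norm by at most
$$2|\phi-\tilde\phi|\le\pi\sqrt{|\mu_\ell-x_\ell|},$$
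because $\sin^2(\phi-\tilde\phi)\le|\mu_\ell-x_\ell|$. Over $N$ steps, the state moves by less than $0.001$.

The observed probability is thus within $0.005$ of the ideal one. Estimate it to a further $0.005$ by $O(\log(2/\delta'))$ repetitions. This determines $\sin(g(x)/B)$ to within $0.02$. Clip to $[-\sin1,\sin1]$ and apply $\arcsin$, whose slope there is below 2. The error in $g(x)$ is at most $0.04B<B/8$. ∎

**Proof of Lemma 2.7.** (i) A constant has $\mathrm{Lip}=0$. For a test $K=(f-g')_+$,
$$hK=\int_a^{a+h}\mathbf 1[z<a+hf(x)]\;\mathbf 1[z>a+hg(y)]\,dz.$$
For $z$ off the grid, let $m(z)$ be the midpoint of its grid cell. The first indicator forces $x_\ell>m(z)$, and the second forces $y_\ell<m(z)$. When both hold,
$$1=(x_\ell-y_\ell)\int_0^\infty e^{-t(x_\ell-m(z))}\,e^{-t(m(z)-y_\ell)}\,dt.$$
Take $p_{x,\ell}(z,t)=\mathbf 1[z<a+hf(x)]\,e^{-t(x_\ell-m(z))}$, and define $q_{y,\ell}$ symmetrically. The distances from $x_\ell$ to the contributing midpoints are distinct odd multiples of $\eta/2$. Hence
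$$|p_{x,\ell}|^2\le\sum_{i=1}^{h/\eta}\frac1{2i-1}\le1+\ln(h/\eta),$$
and the same bound holds for $q_{y,\ell}$.

(ii) Let $\gamma=z^++z^-$, so that $\mathrm{Lip}(\gamma)\le2$. If $K(x,y)\ne0$, then $U(x)>0$ and $U(y)<1$. Thus $z^-(x)=z^+(y)=0$, which gives
$$\gamma K=(z^+(x)-z^+(y))K,\qquad\gamma'K=(z^-(y)-z^-(x))K.$$
Both have seminorm at most 1, since $K$ is 1-factorable. ∎

### B.2 Full QFS Details

Every call in Algorithm 1 has threshold in $[-1,1]$ and $\rho\le1/12$. For a large absolute constant $c_0$, set
$$\eta=\frac{\rho}{\lceil(c_0n/\rho)^5\rceil},\qquad X=\big((\theta+\eta\mathbb Z)\cap[0,1]\big)^{\mathcal L},\qquad P=3+\ln(1/\eta),$$
$$\Lambda=\Big\lceil6(D+1)^{3/2}P\sqrt{1+\ln\big(2\sqrt{(D+1)n}/\rho\big)}\,\Big\rceil.$$
For the analysis of a call, fix $x\in X$ with $|x-\mu|_\infty\le\eta$.

Every estimate uses $B\ge\rho/\sqrt n$. Since $D<n$, writing $q=n/\rho$ gives
$$N\sqrt\eta=O\big(q^2\ln^{3/2}(c_0q)\,(c_0q)^{-5/2}\big).$$
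Choose $c_0$ so that this is always at most $10^{-4}$. Let $\mathcal E_\delta$ be the event that every call to Estimate with $|g(x)|\le B$ is accurate. Lemma B.1 below verifies the remaining hypothesis of Lemma 2.5. A union bound then gives $\mathbb P(\mathcal E_\delta)\ge1-\delta$.

**Lemma B.1.** For all $j,v$, we have $\rho/\sqrt n\le\sigma_{j,v}\le2\sqrt{D+1}$ and $\mathrm{Lip}(\sigma_{j,v}),\mathrm{Lip}(Z^\pm_{j,v})\le\Lambda$.

*Proof.* Induct downward on $j$. At most one of $Z^\pm_{j+1,v}$ is nonzero at any point, and it is at most $2\sqrt{D+1}\le\Lambda$. Hence $\gamma_{j,v}\le2$. Also $\gamma_{j,\ell}\ge\rho$ at leaves. The range follows from (3).

Ramps are nondecreasing, so each family $U^\pm_{j,\cdot}$ obeys the minimax recursion. If $Z^+_{j+1,v}>0$, then $V_v>\theta+\rho_{j+1}\ge\theta+2\rho_j$, and both $U^\pm_{j,v}$ equal 1. If $Z^-_{j+1,v}>0$, both equal 0. Lemma 2.7(ii) therefore applies to the first term of (4).

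All window endpoints lie on the grid, so Lemma 2.7(i) applies to the second term. Thus $\gamma_{j,v}$ is $P$-admissible for both families. Apply Lemma 3.2 to each. ∎

**Lemma B.2 (Comparison soundness).** On $\mathcal E_\delta$, High implies $V^*(S)>\theta-3\rho$, and Low implies $V^*(S)<\theta+3\rho$. The call makes $O(\log(n/\rho))$ estimates and uses $O(\Lambda\sigma(x)^{-1}\log(2/\delta'))$ queries, where $\delta'$ is its smallest failure parameter.

*Proof.* Initially $\sigma(x)\le B$. An estimate below $3B/8$ implies $\sigma(x)<B/2$, so halving preserves this invariant. The exceptional return therefore never occurs. The costs form a geometric series ending at some $B\ge\sigma(x)$, which gives both counts.

At exit, $\sigma(x)\ge B/4$ and $|Z(x)|\le B$. Rounding changes every node value by at most $\eta\le\rho$. If $V^*(S)\ge\theta+3\rho$, then $Z(x)=\sigma(x)$, so its estimate is positive. If $V^*(S)\le\theta-3\rho$, then $Z(x)=-\sigma(x)$, so its estimate is negative. ∎

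### B.3 Proof of Theorem 3.1

Work on $\mathcal E_\delta$. Suppose $|V^*(r)-\theta|\le\lambda$ at the start of a round, as it is initially.

The inner loop preserves $V^*(S)\ge t$. Indeed, High gives $V^*(S_1)>t-6\rho$. Low gives $V^*(S_1)<t$, and hence $V^*(S_2)\ge t$. There are at most $b$ splits, so
$$V^*(a)\ge\theta-2\lambda\ge V^*(r)-3\lambda.$$
Returning $a$ is therefore correct when $3\lambda\le\varepsilon$. If the comparison of the remaining actions returns Low, they all have value below $\theta-2\lambda+3\rho<V^*(r)$, so $a$ is optimal.

Since $3\rho\le\lambda/2$, the last comparison places $V^*(r)$ in $[\theta-\lambda/2,\theta+\lambda]$ or in $[\theta-\lambda,\theta+\lambda/2]$. The update preserves the outer invariant.

Finally, the algorithm stops in any round with $4\lambda\le\Delta$. This is immediate if $\Delta=\varepsilon$. Otherwise $3\lambda<\Delta_*$, so $a$ is optimal. The other actions then have value at most $\theta-3\lambda\le\theta-2\lambda-3\rho$, which forces Low. ∎

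### B.4 Derived Lemma for the General-Depth Bound

For a leaf below $S$ in a call $\mathrm{Compare}(S,\theta,\rho)$, put
$$d_\ell=\max\Big\{\rho,\ \max_{v\succeq\ell,\ v\ne r}|V^*(v)-\theta|\Big\}\le2.$$

**Lemma B.3 (Subtree charging).** We have $\sigma(x)^{-2}\le9\Lambda^{2k-2}\rho^{-2/k}\sum_\ell d_\ell^{-2+2/k}$.

*Proof.* Evaluate all functions at $x$. Let $e(v,\ell)$ be the largest value of $|V_w-\theta|$ on the path from $v$ to $\ell$. Let $m_j(v,\ell)$ be the largest $m\in\{j+1,\dots,J\}$ with $e(v,\ell)\ge2\rho_m$, or $j$ if there is none. We claim that
$$\sigma_{j,v}^{-2}\le\sum_{\ell\preceq v}\Big(\frac{\Lambda^{m_j(v,\ell)-j}}{\rho_{m_j(v,\ell)}}\Big)^2.\tag{8}$$

For $j=J$, apply (3) to the frontier of leaves. For $j<J$, take the topmost nodes $w\preceq v$ with $|V_w-\theta|\ge2\rho_{j+1}$. Complete them to a frontier using the leaves they do not cover.

An uncovered leaf has $m_j(v,\ell)=j$ and contributes at most $\rho_j^{-2}$ to (3). A selected node $w$ has $\gamma_{j,w}\ge\sigma_{j+1,w}/\Lambda$, so it contributes at most $\Lambda^2\sigma_{j+1,w}^{-2}$. Since $w$ is topmost, each $\ell\preceq w$ has $e(v,\ell)=e(w,\ell)\ge2\rho_{j+1}$, and hence $m_j(v,\ell)=m_{j+1}(w,\ell)$. Downward induction proves (8).

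Now let $m=m_0(r,\ell)$. If $m<J$, then $e(r,\ell)<2\rho_{m+1}$, so $d_\ell\le3\Lambda^k\rho_m$. If $m=J$, the same inequality holds because $\Lambda^k\rho_J>1$. Since $\Lambda^m=(\rho_m/\rho)^{1/k}$,
$$\Lambda^m/\rho_m=\rho^{-1/k}\rho_m^{-1+1/k}\le3\Lambda^{k-1}\rho^{-1/k}d_\ell^{-1+1/k}.$$
Square and sum over the leaves. ∎

### B.5 Proof of Theorem 3.3

Work on $\mathcal E_\delta$. By Appendix B.3, every executed round has $\lambda\ge3\Delta/16$. Every threshold in that round is within $3\lambda=18b\rho$ of $V^*(r)$. Therefore each call satisfies
$$\rho\ge\frac{\Delta}{32b},\qquad d_\ell\ge\frac{\Delta_\ell}{32b}.\tag{9}$$
Hölder's inequality gives $\sum_\ell\Delta_\ell^{-2+2/k}\le H^{1-1/k}n^{1/k}$. With Lemma B.3, this yields
$$\sigma(x)^{-1}\le96\,b\,\Lambda^{k-1}G^{1/k}\sqrt H.$$

There are $O(L)$ rounds, each with at most $b+2=O(L)$ comparisons. Hence there are $O(L^3)$ estimates, and $\log(2/\delta')=O(\log(L/\delta))$ throughout. Also $\Lambda=O((DL)^{3/2})$. Summing the bound of Lemma B.2 proves (6).

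For (7), put $u=\log_2H$. We have $\log_2n\le u$, $L=O(u)$, and $\log(2Du)=O(u)$. On $t\ge1$, the function $t/\log(2Dt)$ is increasing up to an absolute constant factor. So the stated $k$ is $O(\sqrt{u/\log(2Du)})$, and
$$k\log(cDL)=O\big(\sqrt{u\log(2Du)}\big).$$
Since $G\le\sqrt n$, the definition of $k$ gives the same bound for $k^{-1}\log G$. The remaining factors depending on $L$ are absorbed. ∎

### B.6 Proof of Theorem 3.4

**The instances.** Put $c_\ell=\min\{2\Delta_\ell,1/4\}$ and $c_*=\min\{2\Delta,1/4\}$. Then $c_\ell\ge\Delta_\ell/4$ and $c_\ell\ge c_*>\varepsilon$. Optimal play from each of the two best root actions reaches a leaf with $c_\ell=c_*$.

Split the root actions into the best one and the rest. Let $S$ be a part whose leaves carry at least half of $\sum_\ell c_\ell^{-2}$. Then
$$A^2:=\sum_{\ell\text{ below }S}c_\ell^{-2}\ge H/8.$$
In the other part, choose a leaf $\ell_0$ with $c_{\ell_0}=c_*$, lying under an action $a_0$, and give it mean $1/2$. Give every other leaf $\ell$ of that part the mean $1/2-c_\ell$ if its lowest common ancestor with $\ell_0$ is Max, and $1/2+c_\ell$ otherwise. Then $a_0$ has value $1/2$, and the other actions outside $S$ have value at most $1/2-c_*$.

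Below $S$, use means $1/2\pm c_\ell$ with an arbitrary sign pattern. Call the pattern positive if the value of $S$ exceeds $1/2$, and negative otherwise.

- For a positive pattern, $a_0$ is not $\varepsilon$-optimal.
- For a negative pattern, $a_0$ is the only $\varepsilon$-optimal action. The root value is $1/2$ and the root gap is at least $c_*$. Every leaf thus has effective gap at least $c_\ell$, and $H_{\rm leaf}\le16H$.

Let each oracle be the plane rotation with the prescribed mean. Flipping the sign of $\ell$ changes $O_\ell$ by at most $\arcsin(2c_\ell)\le\pi c_\ell$ in operator norm.

**The weights.** Treat $S$ as a Max node, and put $A_v^2=\sum_{\ell\preceq v}c_\ell^{-2}$. For each node $v$, we construct a distribution $\mathsf P$ on pairs $(x,y)$ of patterns below $v$. Here $x$ is positive at $v$, $y$ is negative at $v$, and they differ at one leaf $\ell$. With $\mathsf P(x),\mathsf P(y)$ denoting the marginals, we require
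$$\mathsf P(x,y)\le\frac{\sqrt{\mathsf P(x)\mathsf P(y)}}{c_\ell A_v}.\tag{10}$$

This is trivial at a leaf. At a Max node, choose child $u$ with probability $A_u^2/A_v^2$ and draw its pair recursively. Fill the other children, identically in $x$ and $y$, with independent draws from their negative marginals. The pattern $x$ determines $u$, while the law of $y$ is the product of the negative marginals. So the ratio $\mathsf P(x,y)/\sqrt{\mathsf P(x)\mathsf P(y)}$ is multiplied by $A_u/A_v$, which proves (10). Min nodes are dual.

**The progress bound.** Suppose that on every negative pattern the algorithm stops within $T=\lfloor\sqrt H/200\rfloor$ queries with probability above $1/2$. Truncate it after $T$ queries and defer all measurements. It returns $a_0$ with probability at least $0.4$ on negative patterns and at most $0.1$ on positive ones. The final states of every pair therefore have overlap at most $\sqrt{1-0.3^2}<0.954$.

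The quantity $\sum\mathsf P(x,y)|\langle\psi_x,\psi_y\rangle|$ starts at 1. Let $\Pi_\ell$ project onto query index $\ell$. By (10), one query decreases this quantity by at most
$$\frac\pi A\sum_{(x,y)}\sqrt{\mathsf P(x)}\,|\Pi_\ell\psi_x|\cdot\sqrt{\mathsf P(y)}\,|\Pi_\ell\psi_y|\le\frac\pi A.$$
The last step is Cauchy–Schwarz, since either of $(x,\ell)$ and $(y,\ell)$ determines the pair. Hence $T\ge0.046A/\pi>\sqrt H/200$, a contradiction. ∎

### B.7 Proofs for Polynomial Overhead

**Proof of Theorem 3.5.** Use only the scale $j=0$. Put $\gamma_v=0$ at internal nodes. At leaves, put
$$\gamma_\ell=\rho+\frac{(x_\ell-\theta-2\rho)_++(\theta-2\rho-x_\ell)_+}{P_0},\qquad P_0=2+2\ln\lceil2/\eta\rceil.$$
On $X$, each positive part equals $h\varphi$ or $h(1-\varphi)$ for a ramp $\varphi$ with grid endpoints and width $h=\eta\lceil2/\eta\rceil$. Apply Lemma 2.7(i) to the test $(\varphi-\varphi')_+$, and subtract its transpose. This shows that each positive part has $\mathrm{Lip}$ at most $P_0$.

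By Lemma 2.7, $\gamma_\ell$ is then $P$-admissible for both windows. It also lies in $[\rho,2]$. So Lemmas B.1 and B.2 and Theorem 3.1 hold unchanged.

At the rounded means, $\gamma_\ell\ge\max\{\rho,|\mu_\ell-\theta|\}/(3P_0)$. Equation (3) and the argument for (9) give $\sigma(x)^{-1}\le96\,bP_0\sqrt{H_{\rm leaf}}$. Since $b,P_0=O(L)$, summing Lemma B.2 over the $O(L^2)$ comparisons proves the claim. ∎

**Proof of Theorem 3.6.** Replace each nonterminal position by a Max level followed by a Min level, where the player not on move has one real move. Pad each missing move with a terminal that loses for the mover. This adds at most two terminals per position. The game becomes a frontier of at most $2T$ nodes, labelled by bits, in the complete alternating binary tree of depth $2D$.

For each node $w$ of that complete tree, let $x_w^+$ indicate that $w$ lies at or below a frontier node labelled 1. Define $x_w^-$ likewise for label 0. Walking from the root computes or uncomputes either bit with $O(D)$ black-box queries. Take these bits as the coordinates, and let $X$ contain all vectors arising from labelled frontiers. No rounding is needed.

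Let $U_v$ be the minimax value with leaf values $x_\ell^+$. By Lemma 2.7(ii), $\gamma_w=x_w^++x_w^-$ is 2-admissible for $U_w$. It equals 1 at every leaf and on the frontier. By (3),
$$2^{-D}\le\sigma_v\le\sqrt{2D+1},\qquad\sigma_r\ge(2T)^{-1/2}.$$
Lemma 3.2 shows that $\sigma_r$ and $Z=\sigma_r(2U_r-1)$ have $\mathrm{Lip}=O(D^2)$.

Run the loop of Compare on these two functions, starting from $B=\sqrt{2D+1}$ and using the floor $2^{-D}$. As in Lemma B.2, it finds the sign of $Z$ with probability at least $1-\delta$. It makes $O(D)$ estimates and uses $O(D^2\sqrt T\log(2D/\delta))$ bit queries. Each bit query costs $O(D)$ black-box queries. ∎
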